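\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\bE{\mathbb{E}}
\def\bN{\mathbb{N}}
\def\bQ{\mathbb{Q}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\Fc{\mathcal{F}_{\rm clip}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the size of generative networks that fool all discriminators of a given size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many parameters a ReLU generator needs in order to imitate an arbitrary distribution on $\bR^d$ so well that no discriminator with $p$ parameters has advantage more than $\epsilon$. For ReLU discriminators, we prove that the answer is $\Theta(p^{3/2})$ for every fixed $d$ and every fixed small $\epsilon$. Nothing is assumed about the target, and the size is independent of the Lipschitz bound on the discriminators, which only has to be finite. The best previous bound of this kind was quadratic and came from memorizing a sample. Our generator instead moves the sample to points that are determined by a bounded number of discriminators, and computes these points exactly. For weight-clipped discriminators on the unit cube, we obtain the size $\Theta(\sqrt d\,p^{3/2}/\epsilon)$ with universal constants. The exponent depends on the activation function: if the discriminators may also use squared ReLU units, the size is $\Theta(dp^2/\epsilon^2)$, so that memorization is optimal. We also show that the bound of Yang, Li and Wang for maximum mean discrepancy is optimal.
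\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) consists of two neural networks \cite{goodfellow,wgan}. The generator $\phi$ transforms a simple source distribution $\nu$, and the discriminator tries to distinguish the generated distribution $\phi_\#\nu$ from the target $\mu$. Yang, Li and Wang \cite{ylw} proved that ReLU generators with a scalar source can approximate every target with suitable moments in Wasserstein distances, and that this is in general impossible in $f$-divergences. These results concern ideal discriminators, such as all Lipschitz functions or all measurable functions. In training, the discriminators form a class $\cF$ of networks of finite size, and the generator minimizes the neural network distance $d_\cF$. For $M$-Lipschitz discriminators, this distance is bounded in \cite{ylw} by $M$ times the Wasserstein distance. That bound does not use the size of the discriminators, and it deteriorates as $M$ or the scale of the target grows. How large must the generator be in terms of the size of the discriminator alone? Is a generator of comparable size enough? And can it do better than memorizing a sample of the target?

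\subsection{Our contributions}

Consider discriminators with $p$ parameters, and fix the dimension and the accuracy. A sample of $\cO(p^2)$ points fools all of them, and the construction of \cite{ylw} stores this sample with $\cO(p^2)$ parameters. Storing that many arbitrary points to arbitrary precision requires a quadratic number of parameters, by a dimension count. Since the required precision grows with $M$ and with the scale of the target, one might expect that no better uniform bound exists.

We show that, for ReLU discriminators, the correct order is $p^{3/2}$ (Theorem \ref{main}). The upper bound holds for every target on $\bR^d$ and does not depend on $M$. The lower bound holds for generators of any depth with arbitrary real weights. Thus generating is polynomially more expensive than discriminating, but polynomially cheaper than memorizing. For discriminators with clipped weights on the unit cube, we also determine the dependence on the dimension and the accuracy, with no logarithmic gap (Theorem \ref{cube}).

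The upper bound relies on piecewise linearity. If the discriminators may also use squared ReLU units, their pseudo-dimension is still $\cO(p^2)$, but the exponent becomes $2$ (Theorem \ref{square}). In this case the construction of \cite{ylw} is optimal in all parameters, as an explicit target shows. The same two exponents govern the Jensen--Shannon objective of the original GAN. Finally, we prove that the bound of \cite{ylw} for maximum mean discrepancy (MMD) is optimal in width, depth and dimension (Theorem \ref{mmd}).

\subsection{Related work}

Approximation by generative networks has mostly been studied in Wasserstein distances \cite{bailey,perek,ylw,huang,riegler}, where the size of the discriminator plays no role. The work closest to our question is that of Arora et al.\ \cite{arora}. They introduced the neural network distance and showed that a generator with $\cO(p^2\Lambda/\epsilon^2)$ parameters wins the GAN game up to $\epsilon$. Here $\Lambda$ contains the logarithms of the Lipschitz constants with respect to the parameters and the input, and can be of order $p$ even for bounded weights. They left the improvement of the quadratic blow-up open. Combining their sampling argument with \cite{gj} and \cite[Lemma 3.2]{ylw} gives $\cO(dp^2/\epsilon^2)$, which is free of Lipschitz constants. We are not aware of an earlier subquadratic bound with this property, or of a superlinear lower bound for ReLU discriminators. Smaller generators are known for special targets, such as Boolean distributions of very high entropy \cite{ttv} and, under cryptographic assumptions, certain structured distributions \cite{chen}.

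Deep networks can store $N$ bits in $\cO(\sqrt N)$ parameters. This bit extraction technique is used for VC dimension \cite{ks,bhlm}, function approximation \cite{yarotsky} and memorization \cite{vardi,yy}. The upper bound in Theorem \ref{cube} is a direct combination of it with sampling. Its cost grows with the precision, so it does not give Theorem \ref{main}.

Several other ideas in our proofs come from different areas. We use the existence of approximately stable committees in social choice \cite{jmw}, Montgomery's trick for simultaneous inversion \cite{montgomery}, and a division-free formula for the determinant \cite{mv}. The discriminators in our lower bounds are hash tables, in the spirit of \cite{bloom,ams}, and are analysed by the fourth moment method \cite{berger}. We count generators by the method of Goldberg and Jerrum \cite{gj}. The algebraic argument for Theorem \ref{square} follows Strassen \cite{strassen} and Shoup and Smolensky \cite{ss}.

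\subsection{Notation and definition}

The letters $c,C$ denote positive universal constants, whose values may change. The constants in $\cO$ and $\asymp$ are universal unless we say that some parameters are fixed. We write $\log=\log_2$ and $\mu(f)=\int f\,d\mu$, and $\mu_X=\frac1n\sum_i\delta_{x_i}$ for a tuple $X=(x_1,\dots,x_n)$. The ReLU, the clipping function and the triangle wave are
$$
\sigma(t)=\max\{t,0\},\qquad \kappa(t)=\sigma(t)-\sigma(t-1),\qquad \tau(t)=\dist(t,2\bZ).
$$

\begin{definition}[Neural networks]
A ReLU network is a directed acyclic graph with input, hidden and output nodes. Output nodes have no outgoing edges. Each non-input node computes an affine function of its predecessors, followed by $\sigma$ if the node is hidden. The size of the network is the number of its parameters: one weight for each edge and one bias for each non-input node. We denote by $\cN(P)$ the set of maps computed by networks of size at most $P$.
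\end{definition}

Since $t=\sigma(t)-\sigma(-t)$, we may use hidden nodes without activation at the cost of a constant factor in size. An \emph{activation pattern} assigns a bit to each hidden node. \emph{Freezing} a network at a pattern means replacing each $\sigma$ by multiplication with the corresponding bit, which gives an affine map. At any input, the network agrees with its frozen version in which the nodes with positive pre-activation get the bit $1$.

\begin{definition}[Discriminators]
For $0<M\le\infty$, let $\cF(p,M)$ be the set of $M$-Lipschitz functions $f:\bR^d\to[0,1]$ in $\cN(p)$, where $M=\infty$ means no constraint. The class $\cF_2(p,M)$ is defined in the same way, except that each hidden node may use either $\sigma(t)$ or $\sigma(t)^2$. The class $\Fc(p)$ consists of the functions $f:\bR^d\to[0,1]$ computed by ReLU networks of size at most $p$ with all parameters in $[-1,1]$.
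\end{definition}

\begin{definition}[Generator size]
Let $d_\cF(\mu,\gamma):=\sup_{f\in\cF}|\mu(f)-\gamma(f)|$, and let $\nu$ be the uniform distribution on $[0,1]$. We denote by $G(\cF,\epsilon)$ the least $P$ such that, for every probability distribution $\mu$ on $\bR^d$, some $\phi:\bR\to\bR^d$ in $\cN(P)$ satisfies $d_\cF(\mu,\phi_\#\nu)\le\epsilon$. We write $G_\square(\cF,\epsilon)$ when only targets supported on $[0,1]^d$ are considered.
\end{definition}

\section{Capacity of generative networks against discriminators}

\subsection{Approximation against ReLU discriminators}

Our main result is the following.

\begin{theorem}\label{main}
Let $p\ge Cd$, $2^{-cp}\le\epsilon\le c$ and $0<M<\infty$. Then
$$
c\,\frac{\sqrt d\,p^{3/2}}{\epsilon}\le G(\cF(p,M),\epsilon)\le Cd^4\left(\frac p\epsilon\right)^{3/2}.
$$
The upper bound holds for all $p\ge 2d$ and $0<\epsilon<1$.
\end{theorem}

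Dilating the target shows that $G(\cF(p,M),\epsilon)$ is the same for all finite $M$. The theorem therefore applies to $1$-Lipschitz discriminators, and its upper bound applies equally to discriminators whose weights are bounded by an arbitrarily large constant.

The upper bound is proved in three steps. First, we replace the target by a sample of $n\asymp p^2/\epsilon^2$ points. Second, we move these points, in a way that no discriminator notices, until each of them solves a linear system whose equations are affine pieces of a few fixed discriminators. The number of these discriminators depends only on $d$ and $\epsilon$. Third, we compute the solutions. This needs one division per point, which a ReLU network cannot perform. However, one stored reciprocal can serve a group of $k$ points, at the price of evaluating the discriminators $\cO(k)$ times. For fixed $d$ and $\epsilon$, the total cost is $\cO(p^2/k+kp)$, which is smallest for $k\asymp\sqrt p$.

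When the targets lie in the unit cube and $M$ is at most exponential in $p$, we can determine the size up to universal constants.

\begin{theorem}\label{cube}
Let $p\ge Cd$, $0<\epsilon\le c$ and $(p/\epsilon)^C\le M\le 2^p$. If $\Fc(p)\cap\cF(p,M)\subseteq\cF\subseteq\cF(p,M)$, then
$$
G_\square(\cF,\epsilon)\asymp\frac p\epsilon\sqrt{d\log M}.
$$
In particular, $G_\square(\Fc(p),\epsilon)\asymp\sqrt d\,p^{3/2}/\epsilon$ for $2^{-cp}\le\epsilon\le c$.
\end{theorem}

The last statement follows because a graph with at most $p$ edges has at most $2^p$ paths from inputs to the output, so that $\Fc(p)\subseteq\cF(p,2^p)$. For fixed $d$ and $\epsilon$ and large $p$, the two theorems show that the size needed on the cube has order $p\sqrt{\min\{\log M,p\}}$ for every finite $M\ge(p/\epsilon)^C$. Relaxing the Lipschitz constraint helps the discriminator until $\log M\asymp p$, and not beyond. The hard targets in Theorem \ref{cube} are typical training sets: with high probability, the empirical distribution of independent uniform points of a fine grid is one.

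The choice of the source is not essential. The proofs of both lower bounds apply to any source on $\bR^m$ with $m$ at most the stated lower bound. They also apply to sources with i.i.d.\ coordinates in any dimension, since a network of size $P$ reads at most $P$ coordinates. The upper bounds hold for any absolutely continuous source on $\bR$, with an additive term depending only on the source and $\epsilon$. To see this, approximate its density in $L^1$ by a step density and apply the distribution function of the latter, which is piecewise linear.

\subsection{Approximation against piecewise quadratic discriminators}

The next theorem shows that the upper bound in Theorem \ref{main} cannot be deduced from the number of parameters and the pseudo-dimension of the discriminators. The generator is still a ReLU network.

\begin{theorem}\label{square}
Let $p\ge Cd$, $2^{-cp}\le\epsilon\le c$ and $0<M\le\infty$. Then
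$$
G(\cF_2(p,M),\epsilon)\asymp\frac{dp^2}{\epsilon^2}.
$$
The lower bound holds for every absolutely continuous source, of any dimension.
\end{theorem}

Up to a dilation, the hard target is the uniform distribution on the points $x_0,\dots,x_{n-1}$ with coordinates
\begin{equation}\label{roots}
x_{j,a}=\big(\pi+(a-1)n+j\big)^{1/D},\qquad 1\le a\le d,
\end{equation}
where $n\asymp p^2/\epsilon^2$ and $D\asymp nd$ are powers of two. The discriminator can recognize these numbers by repeated squaring. The generator, in contrast, needs a number of parameters proportional to the number of roots that it produces.

\subsection{Approximation in Jensen--Shannon divergence and MMD}

The original GAN minimizes
$$
J_\cF(\mu,\gamma):=\sup_{f\in\cF}\ \mu\big(\ln(2f)\big)+\gamma\big(\ln(2-2f)\big)
$$
over $\gamma=\phi_\#\nu$. If $\cF$ contains all measurable functions into $[0,1]$, this is twice the Jensen--Shannon divergence, which in general cannot be made small \cite[Section 2.3]{ylw}. For discriminators of finite size, we have the following elementary comparison.

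\begin{proposition}\label{js}
If $\cF$ is one of $\cF(p,M)$, $\Fc(p)$ and $\cF_2(p,M)$, then $d_\cF^2/8\le J_\cF\le 2d_\cF$.
\end{proposition}

Hence, for fixed $d$, fixed small $\epsilon$ and finite $M$, the size needed to achieve $J_\cF\le\epsilon$ for all targets has order $p^{3/2}$ against $\cF(p,M)$ and $p^2$ against $\cF_2(p,M)$. The inequality $J_\cF\le\epsilon$ says that the generator and the constant discriminator $1/2$ form an $\epsilon$-approximate pure equilibrium in the sense of \cite{arora}.

Recall that $\MMD=d_\cF$ when $\cF$ is the unit ball of a reproducing kernel Hilbert space.

\begin{theorem}\label{mmd}
Let the kernel be $\Phi(x-y)$, where $\Phi$ is continuous, positive definite and vanishes at infinity, with $\Phi(0)=1$. Let $P\ge d$ and let $\nu$ be any distribution on $\bR^m$ with $m\le P$. Then there is a finitely supported distribution $\mu$ on $\bR^d$ such that $\MMD(\mu,\phi_\#\nu)\ge c\sqrt{d/P}$ for all $\phi\in\cN(P)$.
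\end{theorem}

A generator with scalar input, width $W\ge d$ and depth $L$ has size $\cO(W^2L)$. Therefore the bound $160\sqrt d\,(W^2L)^{-1/2}$ of \cite[Theorem 2.8]{ylw} is optimal up to a universal constant, for instance for Gaussian and Laplacian kernels.

\section{Proofs of main theorems}

\subsection{Sampling and storage}

We begin with three standard tools. The first is proved in the appendix.

\begin{lemma}\label{sampling}
Let $p\ge d$. For every distribution $\mu$ on $\bR^d$ and every $n\in\bN$, there is an $n$-tuple $X$ in the support of $\mu$ such that $d_{\cF_2(p,\infty)}(\mu,\mu_X)\le Cp/\sqrt n$.
\end{lemma}

\begin{lemma}\label{select}
Let $n=gk$ with $g,k\in\bN$, and let $0<\delta<1$. There are disjoint intervals $I_{u,j}\subseteq[0,1]$, $1\le u\le g$, $1\le j\le k$, of length $(1-\delta)/n$ with the following properties. For any $r_1,\dots,r_g\in\bR$, a network of size $\cO(g)$ equals $r_u$ on each $I_{u,j}$. A network of size $\cO(g+k)$ equals the $j$-th standard basis vector of $\bR^k$ on each $I_{u,j}$.
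\end{lemma}
\begin{proof}
Let $I_{u,j}=\{z: nz-(u-1)k\in[j-1+\delta/2,\,j-\delta/2]\}$. The convex hulls of the sets $\cup_jI_{u,j}$ are disjoint closed intervals. So there are continuous piecewise linear functions with $2g$ breakpoints that equal $r_u$ and $nz-(u-1)k$, respectively, on the $u$-th hull. Both have size $\cO(g)$. Each coordinate of the basis vector is a trapezoid function of the second one.
\end{proof}

If $\phi=y_{u,j}$ on each $I_{u,j}$ and $Y=(y_{u,j})$, then $|\phi_\#\nu(f)-\mu_Y(f)|\le\delta$ for all measurable $f$ with values in $[0,1]$. Taking $k=1$ and storing each coordinate separately, we recover the memorization bound
\begin{equation}\label{memorize}
G(\cF_2(p,\infty),\epsilon)\le Cdp^2/\epsilon^2,\qquad p\ge d,\quad 0<\epsilon<1.
\end{equation}

\begin{lemma}\label{extract}
Let $b,s\in\bN$ and $y_0,\dots,y_{s-1}\in[0,1]$. There is $r\in[0,1]$ such that $|\tau(2^{bi}r)-y_i|\le2^{-b}$ for all $i$. The map $r\mapsto(\tau(2^{bi}r))_{i<s}$ is computed on $[0,1]$ by a network of size $\cO(bs)$ with parameters $\cO(1)$.
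\end{lemma}
\begin{proof}
We have $\tau(q\tau(t))=\tau(qt)$ for $q\in\bN$, and $\tau(2t)=2t-4\sigma(t-1/2)$ on $[0,1]$. This gives the network. The map $t\mapsto\tau(2^bt)$ sends each closed dyadic interval of length $2^{-b}$ onto $[0,1]$. Put $r_{s-1}=y_{s-1}$. Going backwards, choose $r_i$ in such a subinterval of $[0,1]$ containing $y_i$, with $\tau(2^br_i)=r_{i+1}$. Then $r=r_0$ has the required property.
\end{proof}

In particular, $s$ bits can be stored in one number $r$ and recovered exactly, as $\kappa(2\tau(4^ir)-1/2)$, by a network of size $\cO(s)$.

\subsection{Proof of the upper bound in Theorem \ref{main}}

We use the following theorem of Jiang, Munagala and Wang. It is \cite[Theorem 1]{jmw} for candidates of unit weight and voters who rank a committee by its best member.

\begin{lemma}\label{committee}
Let $\cC$ be a nonempty finite set, $\rho_1,\dots,\rho_n:\cC\to\bR$ and $K\in\bN$. There is a nonempty set $S\subseteq\cC$ with $|S|\le K$ such that, for every $\zeta\in\cC$,
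$$
\#\Big\{i:\rho_i(\zeta)<\min_{\zeta'\in S}\rho_i(\zeta')\Big\}\le\frac{32n}{K}.
$$
\end{lemma}

The size of the committee $S$ does not depend on the number of candidates. This is what removes $M$ from our bound. In the next proof, the voters are the sample points and the candidates are level sets of discriminators.

\begin{proposition}\label{move}
Let $p,K\ge2$ be integers and let $\cF'\subseteq\cF(p,\infty)$ be finite and nonempty. Let $x_1,\dots,x_n\in B=[-R,R]^d$ with $R>0$. There are points $y_1,\dots,y_n\in B$ and a list $\cL$ of at most $d(K+2)$ scalar ReLU networks, each of size at most $p$, such that:
\begin{enumerate}
\item[(a)] $\frac1n\sum_i|f(x_i)-f(y_i)|\le33d/K$ for every $f\in\cF'$;
\item[(b)] each $y_i$ is the unique common zero of $d$ affine functions, each obtained by freezing a network in $\cL$.
\end{enumerate}
\end{proposition}
\begin{proof}
Initially, $\cL$ consists of the $2d$ affine functions that define the facets of $B$, which have size $2$. We move the points in $d$ rounds. After $l$ rounds, each point will lie in $B$ and be a common zero of $l$ frozen networks from $\cL$ with linearly independent gradients.

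Suppose that this holds for some $l<d$, and call the current points $z_i$. Choose a unit vector $w_i$ orthogonal to the $l$ gradients associated with $z_i$, and let $\bar s_i=\max\{s\ge0:z_i+sw_i\in B\}$. Put $T=\{1/K,\dots,(K-1)/K\}$ and $\cC=\cF'\times T$. If $f(z_i)\ne t$ and $f(z_i+sw_i)=t$ for some $s\in[0,\bar s_i]$, let $\rho_i(f,t)$ be the smallest such $s$. Otherwise, let $\rho_i(f,t)=\bar s_i$. Take $S$ from Lemma \ref{committee} and define
$$
s_i=\min_{(f,t)\in S}\rho_i(f,t),\qquad z_i'=z_i+s_iw_i\in B.
$$
For each $(f,t)\in S$, add to $\cL$ a network of size at most $p$ for $f-t$. Such a network is obtained by changing the output bias of a network for $f$.

The $l$ old affine functions still vanish at $z_i'$. We claim that some frozen network from $\cL$ vanishes at $z_i'$ and has nonzero derivative in the direction $w_i$. Its gradient is then independent of the old ones. If $s_i=\bar s_i$, take a facet through which the ray leaves $B$. Otherwise, $s_i>0$ and there is $(f,t)\in S$ such that $f(z_i+sw_i)-t$ vanishes at $s_i$ and nowhere in $[0,s_i)$. All pre-activations are piecewise linear in $s$, so the activation pattern is constant on some open interval with right endpoint $s_i$. Freeze $f-t$ at this pattern. The resulting affine function is nonzero on that interval and vanishes at $z_i'$ by continuity. This proves the claim, and (b) follows after $d$ rounds.

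For (a), fix $f\in\cF'$. If $t\in T$ lies strictly between $f(z_i)$ and $f(z_i')$, then $\rho_i(f,t)<s_i$ by the intermediate value theorem. For each $t$, this happens for at most $32n/K$ indices. Two numbers in $[0,1]$ with exactly $h$ elements of $T$ strictly between them differ by at most $(h+1)/K$. Hence
$$
\frac1n\sum_{i=1}^n|f(z_i)-f(z_i')|\le\frac1K\left(1+(K-1)\frac{32}K\right)\le\frac{33}K.
$$
Summing over the rounds gives (a).
\end{proof}

We now show that such points can be generated exactly by a small network.

\begin{proposition}\label{solve}
Let $\cL$ be a list of scalar ReLU networks on $\bR^d$ of total size at most $\Sigma$, where $\Sigma\ge d$. Suppose that the points $y_{u,j}$, $1\le u\le g$, $1\le j\le k$, satisfy (b) of Proposition \ref{move}. Then, for every $0<\delta<1$, a network of size $\cO(g+kd^5\Sigma)$ equals $y_{u,j}$ on each interval $I_{u,j}$ of Lemma \ref{select}.
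\end{proposition}
\begin{proof}
A \emph{switched circuit} is a directed acyclic graph with real edge weights, a source and a sink, in which each vertex other than the source has a switch $\omega\in\{0,1\}$. The value of such a vertex is $\omega$ times the weighted sum of the values of its predecessors. For each setting of the switches, the circuit multiplies the value of the source by a number, which we call the gain. We have
\begin{equation}\label{switch}
\omega t=\sigma\big(t-H(1-\omega)\big)-\sigma\big(-t-H(1-\omega)\big),\qquad \omega\in\{0,1\},\quad |t|\le H.
\end{equation}
So, for any finite set of source values, a ReLU network that receives the switches as additional inputs simulates the circuit exactly. Its size is proportional to the number of vertices and edges.

\emph{Step 1: multiplying by a coefficient.} Write the linear system for $y_{u,j}$ as $A_{u,j}y=b_{u,j}$. Define a switched circuit $E$ as follows. Join the source to vertices $v_0,\dots,v_d$ by edges of weight $1$. Take a copy of the graph of each network in $\cL$, with $v_1,\dots,v_d$ as its inputs, and replace each bias $\beta$ by an edge of weight $-\beta$ from $v_0$. Join the output nodes to the sink by edges of weight $1$. Then $E$ has size $\cO(\Sigma)$.

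Suppose that freezing one of the networks at some pattern gives the function $\sum_{a=1}^dw_ay_a-w_0$. Switch on only the hidden nodes of this network with bit $1$, its output node, the sink and one vertex $v_a$, $0\le a\le d$. The gain is $w_a$. Thus every entry of every $A_{u,j}$ and $b_{u,j}$ is a gain of $E$.

\emph{Step 2: multiplying by a determinant.} By \cite{mv}, there is a directed acyclic graph of size $\cO(d^4)$, with edges labelled by $\pm1$ or by entries of a variable $d\times d$ matrix, such that the determinant is the sum over all source--sink paths of the product of the labels. Replace each edge labelled by an entry with its own copy of $E$. This gives a switched circuit $E'$ of size $\cO(d^4\Sigma)$. By Cramer's rule, the numbers
$$
\Delta_{u,j}:=\det A_{u,j}\ne0\qquad\text{and}\qquad\Delta_{u,j}\,(y_{u,j})_a,\quad1\le a\le d,
$$
are all gains of $E'$.

\emph{Step 3: sharing the division.} Let $z\in I_{u,j}$. By Lemma \ref{select}, we can compute the $j$-th basis vector $(e_1,\dots,e_k)$ and the number
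$$
r_u=\prod_{l=1}^k\Delta_{u,l}^{-1}.
$$
For each coordinate $a$, pass $r_u$ through $k$ consecutive stages. Stage $l$ consists of two parallel copies of $E'$, set to the gains $\Delta_{u,l}$ and $\Delta_{u,l}(y_{u,l})_a$. Their outputs pass through the switches $1-e_l$ and $e_l$, respectively, and are added. The final value is
$$
r_u\cdot\Delta_{u,j}(y_{u,j})_a\cdot\prod_{l\ne j}\Delta_{u,l}=(y_{u,j})_a.
$$
The $2dk$ copies of $E'$ have total size $\cO(kd^5\Sigma)$, and the settings of their switches depend only on $u$. We store all these bits in a second number $r_u'$, which is selected by Lemma \ref{select} and decoded exactly by Lemma \ref{extract}. This costs $\cO(g+kd^5\Sigma)$. Finally, we simulate the switches by (\ref{switch}) with $H$ large enough.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Put $q=p/\epsilon$. If $q<d^6$, then (\ref{memorize}) gives the size $Cdq^2\le Cd^4q^{3/2}$. Otherwise, let $k=\lceil\sqrt q/d^3\rceil\le2\sqrt q/d^3$, $g=\lceil Cq^2/k\rceil$ and $n=gk$. Write $\cF=\cF(p,M)$. By Lemma \ref{sampling}, there is an $n$-tuple $X$ with $d_\cF(\mu,\mu_X)\le\epsilon/4$. Choose a cube $B=[-R,R]^d$ containing $X$. By the Arzel\`a--Ascoli theorem, $\cF$ has a finite $\epsilon/8$-net $\cF'\subseteq\cF$ in the uniform norm on $B$.

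Apply Proposition \ref{move} with $K=\lceil132d/\epsilon\rceil$. The resulting tuple $Y$ lies in $B$, so $d_\cF(\mu_X,\mu_Y)\le\epsilon/4+2\cdot\epsilon/8$. The list $\cL$ has total size at most $\Sigma=Cd^2q$. Proposition \ref{solve} with $\delta=\epsilon/4$ gives a generator $\phi$ with $d_\cF(\mu_Y,\phi_\#\nu)\le\epsilon/4$. Hence $d_\cF(\mu,\phi_\#\nu)\le\epsilon$, and the size of $\phi$ is $\cO(g+kd^7q)=\cO(d^4q^{3/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{cube} and the lower bound in Theorem \ref{main}}

Our discriminators hash the input to one of $V$ positions and look up one bit. Let $\psi(t)=\sigma(1-4|t|)$. For $s\in\{0,1\}^V$, define
$$
T_s(t)=\sum_{v=0}^{V-1}s_v\,\psi(t-v-1/2).
$$
For an integer $Q\ge2$, let $\cH(V,Q)$ be the set of functions
$$
x\mapsto T_s\big(V\tau(\lambda\cdot\kappa(x)+\beta)\big),\qquad\lambda\in[0,2Q]^d,\quad\beta\in[0,2],\quad s\in\{0,1\}^V,
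$$
where $\kappa$ acts coordinatewise. They take values in $[0,1]$ and are $8VQd$-Lipschitz for the maximum norm, hence also for the Euclidean norm. The next two lemmas are proved in the appendix.

\begin{lemma}\label{table}
The function $T_s$ is computed on $[0,V]$ by a ReLU network of size $\cO(\sqrt V)$. Moreover, $\cH(V,Q)\subseteq\Fc(p)$ whenever $p\ge C(d+\sqrt V+\log Q)$.
\end{lemma}

Given $J\ge1$ real thresholds, we say that $x,y\in\bR^d$ lie in the same \emph{cell} if $x_a-t$ and $y_a-t$ have the same sign for every coordinate $a$ and every threshold $t$.

\begin{lemma}\label{count}
Let $\nu$ be any distribution on $\bR^m$ with $m\le P$, let $0<\eta\le1$, and let $\phi_1,\dots,\phi_N\in\cN(P)$. Suppose that, for all $i\ne j$, the points $\phi_i(z)$ and $\phi_j(z)$ lie in different cells with $\nu$-probability at least $\eta$. Then $\log N\le CP(P+\log(J/\eta))$.
\end{lemma}

Let $\Omega=Q^{-1}\{0,\dots,Q-1\}^d$. We call $X\in\Omega^n$ \emph{generic} if $\sum_ik_ix_i\ne0$ for every nonzero $k\in\bZ^n$ that has at most four nonzero entries and satisfies $\max_i|k_i|\le4n^5$. In particular, the points of a generic tuple are distinct.

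\begin{lemma}\label{separate}
There is a universal constant $c_0>0$ with the following property. If $V\le n$ and $X,Y\in\Omega^n$ are generic tuples with at most $n/2$ common points, then
$$
d_{\cH(V,Q)}(\mu_X,\mu_Y)\ge3c_0\sqrt{V/n}.
$$
\end{lemma}
\begin{proof}
Choose $\lambda$ and $\beta$ independently and uniformly, and put $h(x)=\lambda\cdot x+\beta$. For points $x_l\in\Omega$ and integers $k_l$,
\begin{equation}\label{characters}
\bE\exp\Big(\mathrm{i}\pi\sum_lk_lh(x_l)\Big)=
\begin{cases}1,&\sum_lk_l=0\text{ and }\sum_lk_lx_l=0,\\0,&\text{otherwise.}\end{cases}
\end{equation}
In particular, the variables $h(x)$, $x\in\Omega$, are uniform and pairwise independent modulo $2$.

Fix $v$ and let $F(t)=\psi(V\tau(t)-v-1/2)-1/(4V)$. This $2$-periodic function satisfies $|F|\le1$, and has mean zero and variance
$$
\varsigma^2=\frac1{6V}-\frac1{16V^2}\ge\frac1{10V}.
$$
Up to a constant, $F$ is the sum of two translates of the $2$-periodization of $\psi(Vt)$. The Fourier coefficients of this periodization are nonnegative, sum to $1$, and are at most $V/k^2$ at frequency $k\ne0$. Hence
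$$
\sum_k|\widehat F(k)|\le2,\qquad\sum_{|k|>n^5}|\widehat F(k)|\le4V/n^5\le4/n^4.
$$

Let $Z_X=\sum_iF(h(x_i))$. We compare each of the $n^4$ terms of $\bE Z_X^4$ with its value for independent uniform variables $h(x_i)$, by expanding the four factors in Fourier series. By (\ref{characters}) and genericity, the contributions agree whenever all four frequencies have modulus at most $n^5$. The other contributions differ by at most $4\cdot2^3\cdot4/n^4$ in total. Since $n\varsigma^2\ge1/10$, we get
$$
\bE Z_X^4\le n\varsigma^2+3n^2\varsigma^4+128\le C(n\varsigma^2)^2.
$$
The same holds for $Y$. Thus $Z_v:=Z_X-Z_Y$ satisfies $\bE Z_v^4\le C(n\varsigma^2)^2$. At least $n$ points belong to exactly one of $X$ and $Y$, so pairwise independence gives $\bE Z_v^2\ge n\varsigma^2$. By H\"older's inequality,
\begin{equation}\label{fourth}
\bE|Z_v|\ge\frac{(\bE Z_v^2)^{3/2}}{(\bE Z_v^4)^{1/2}},
\end{equation}
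and the right side is at least $c\sqrt{n/V}$. So $\sum_v|Z_v|\ge c\sqrt{nV}$ for some $\lambda,\beta$. Taking for $s$ the indicator of $\{v:Z_v>0\}$ or of its complement gives a discriminator with advantage at least $\frac1{2n}\sum_v|Z_v|$.
\end{proof}

\begin{proposition}\label{random}
Let $n\ge\max\{V,2\}$ and $Q\ge\max\{n^{40},d\}$. Let $\nu$ be any distribution on $\bR^m$ with $m\le P$, and suppose that $P(P+\log Q)\le c\,nd\log Q$. Then, with probability at least $1-1/n$, a uniformly random $X\in\Omega^n$ satisfies
$$
d_{\cH(V,Q)}(\mu_X,\phi_\#\nu)>\eta:=c_0\sqrt{V/n}\qquad\text{for all }\phi\in\cN(P).
$$
\end{proposition}
\begin{proof}
The definition of genericity involves at most $n^4(9n^5)^4\le n^{37}$ relations, and each holds with probability at most $Q^{-d}$. So $X$ is generic with probability at least $1-n^{-3}$. The probability that more than $n/2$ entries of $X$ belong to a given set of $n$ points is at most
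\begin{equation}\label{overlap}
2^n(n/Q^d)^{n/2}\le Q^{-dn/4}.
\end{equation}

Suppose that the generic tuples violating the conclusion have probability at least $Q^{-dn/8}$. Take a maximal family of them in which any two have at most $n/2$ common points. By (\ref{overlap}), it has $N\ge Q^{dn/8}$ members. Choose for each member a generator within distance $\eta$ of it. By Lemma \ref{separate}, the generated distributions are at mutual distances at least $\eta$.

Use equally spaced thresholds from $0$ to $1$ with $\lceil16VQd/\eta\rceil$ steps, so that $\log(2J/\eta)\le C\log Q$. Every function in $\cH(V,Q)$ factors through $\kappa$, and hence oscillates by at most $\eta/2$ on each cell. Any two of our generators therefore lie in different cells with probability at least $\eta/2$. Lemma \ref{count} gives $nd\log Q\le CP(P+\log Q)$, which is a contradiction if $c$ is small. Thus the conclusion fails with probability at most $n^{-3}+Q^{-dn/8}\le1/n$.
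\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}]
For the lower bound, let $c_1>0$ be a small universal constant and put
$$
V=\lceil c_1p^2\rceil,\qquad Q=\lceil M^{c_1}\rceil,\qquad n=\lfloor c_0^2V/\epsilon^2\rfloor.
$$
We choose the constants in the hypotheses after $c_1$. Then $n\ge\max\{V,2\}$, $Q\ge\max\{n^{40},d\}$ and $8VQd\le M$. Since $p\ge Cd$ and $\log M\le p$, Lemma \ref{table} gives $\cH(V,Q)\subseteq\Fc(p)\cap\cF(p,M)$. Put $P_0=(p/\epsilon)\sqrt{d\log M}$. We have $nd\log Q\asymp P_0^2$ and $\log Q\le P_0$. So Proposition \ref{random} applies to all $P\le cP_0$, with $\eta\ge\epsilon$.

For the upper bound, let $n_0=\lceil Cp^2/\epsilon^2\rceil$ and $b=\lceil\log(3M\sqrt d/\epsilon)\rceil\asymp\log M$. Put $k=\lceil\sqrt{n_0/(db)}\rceil$ and $g=\lceil n_0/k\rceil$. Lemma \ref{sampling} gives points $x_{u,j}\in[0,1]^d$, $u\le g$, $j\le k$, whose empirical distribution is within $\epsilon/3$ of $\mu$. By Lemma \ref{extract}, we store the $kd$ coordinates of the $u$-th group in one number $r_u$ with precision $2^{-b}$. On $I_{u,j}$, we select $r_u$ and the basis vector $(e_l)$, decode the approximations $\tilde x_{u,l}\in[0,1]^d$ for all $l$, and output
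$$
\sum_{l=1}^k\sigma(\tilde x_{u,l}+e_l-1)=\tilde x_{u,j},
$$
where the operations are coordinatewise. With $\delta=\epsilon/3$, the total error is at most $2\epsilon/3+M\sqrt d\,2^{-b}\le\epsilon$. Since $db\le Cp^2\le Cn_0$, the size is $\cO(g+kdb)=\cO(\sqrt{n_0db})=\cO(P_0)$.
\end{proof}

The lower bound in Theorem \ref{main} follows, because for finite $M$,
$$
G(\cF(p,M),\epsilon)=G(\cF(p,2^p),\epsilon)\ge G_\square(\cF(p,2^p),\epsilon).
$$

\subsection{Proof of Theorem \ref{square}}

The upper bound is (\ref{memorize}). The lower bound rests on the following lemma.

\begin{lemma}\label{algebraic}
Let $D\ge N>2P$ be positive integers and let $l_1,\dots,l_N$ be distinct nonnegative integers. Let $b_1,\dots,b_N\in\bQ[\theta_1,\dots,\theta_P]$ have degree at most one in each variable. Then the point $((\pi+l_i)^{1/D})_{i\le N}$ is not in the closure of $\{(b_i(\theta))_{i\le N}:\theta\in\bR^P\}$.
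\end{lemma}
\begin{proof}
The $D^N$ products $\prod_ib_i^{e_i}$ with $0\le e_i<D$ have degree less than $ND$ in each variable. They lie in a vector space over $\bQ$ of dimension $(ND)^P\le D^{2P}<D^N$. So there is a nonzero rational polynomial $\Pi$, of degree less than $D$ in each variable, with $\Pi(b_1,\dots,b_N)=0$ identically. It vanishes on the closure in question.

For $t>0$, let $F(t)=\Pi((t+l_1)^{1/D},\dots,(t+l_N)^{1/D})$. Analytic continuation around $-l_j$ multiplies $\prod_i(t+l_i)^{e_i/D}$ by $\exp(2\pi\mathrm{i}e_j/D)$. Different exponent vectors give different tuples of multipliers, so these functions are linearly independent, and $F$ is not identically zero. Since $F$ is analytic and algebraic over $\bQ(t)$, it satisfies an identity $\sum_kq_k(t)F(t)^k=0$ with $q_k\in\bQ[t]$ and $q_0\ne0$. As $\pi$ is transcendental, $q_0(\pi)\ne0$. Hence $F(\pi)\ne0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{square}]
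Let $V$ be the largest power of two not exceeding $c_1p^2$, where $c_1$ is a small universal constant. Let $n$ be the largest power of two with $\sqrt{V/n}>24\epsilon$. Then $n\asymp p^2/\epsilon^2$ and $n\ge4V$. Let $D\in[nd,2nd)$ be a power of two, and let $\mu$ be uniform on the points (\ref{roots}).

\emph{Step 1: the discriminators.} For $0<\delta\le1/4$, define the bump functions
$$
m_{j,a}(y)=\sigma\left(1-|\sigma(y_a)^D-x_{j,a}^D|/\delta\right),\qquad y\in\bR^d.
$$
For fixed $a$, their supports are disjoint. For $\lambda\in[0,2]^4$, put $\chi_j=2\tau(\lambda_0+\lambda_1j+\lambda_2j^2+\lambda_3j^3)-1$. Divide the indices $j$ into $V$ equal blocks by $v(j)=\lfloor jV/n\rfloor$. Let $\mathcal T_\delta$ be the set of functions
$$
f=\sum_{j=0}^{n-1}\frac{1+(2s_{v(j)}-1)\chi_j}2\,m_{j,a},\qquad1\le a\le d,\quad\lambda\in[0,2]^4,\quad s\in\{0,1\}^V.
$$
They take values in $[0,1]$ and have a common finite Lipschitz bound $M_\delta$.

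We check that $\mathcal T_\delta\subseteq\cF_2(p,M_\delta)$. Squares and products are computed exactly with size $\cO(1)$. So $t=\sigma(y_a)^D-\pi-(a-1)n$ costs $\cO(\log D)$. If $\bar t$ is $t$ clipped to $[0,n-1]$, then
$$
\sum_jm_{j,a}(y)=\sigma\left(1-\frac{\tau(2\bar t)/2+|t-\bar t|}\delta\right),
$$
which costs $\cO(\log n)$. Where this sum is nonzero, $t$ is within $1/4$ of an integer $j\in[0,n-1]$. The leading binary digit of $j$ is then $\kappa(2t-n+3/2)$. Subtracting its contribution and repeating, we obtain all digits, and hence $j$ and $v(j)$, with size $\cO(\log n)$. Then $\chi_j$ costs $\cO(\log n)$, and $s_{v(j)}=T_s(v(j)+1/2)$ costs $\cO(\sqrt V)$. Multiplying the resulting coefficient by the sum of the bumps gives $f$ everywhere. The total size is $\cO(\sqrt V+\log(nd))$, which is at most $p$ under our hypotheses.

\emph{Step 2: the generator must come close to half of the roots.} Suppose that $d_{\mathcal T_\delta}(\mu,\gamma)\le\epsilon$. We claim that, for each $a$, at least $n/2$ indices $j$ satisfy $\gamma(m_{j,a})\ge1/(2n)$.

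Otherwise, for some $a$, the number $\xi_j=1/n-\gamma(m_{j,a})$ exceeds $1/(2n)$ for at least $n/2$ indices. Let $n_v\le n/V$ be the number of these indices in block $v$. Choose $\lambda$ uniformly. Since Vandermonde matrices are nonsingular, every nontrivial character in the values modulo $2$ of the cubic at four distinct integers has mean zero. Hence the $\chi_j$ are four-wise independent and uniform on $[-1,1]$. For $Z_v=\sum_{v(j)=v}\chi_j\xi_j$, we get $\bE Z_v^2=\frac13\sum_{v(j)=v}\xi_j^2$ and $\bE Z_v^4\le3(\bE Z_v^2)^2$. By (\ref{fourth}),
$$
\bE\sum_v|Z_v|\ge\sum_v\frac{\sqrt{n_v}}{6n}\ge\frac1{6n}\sqrt{\frac Vn}\sum_vn_v\ge\frac1{12}\sqrt{\frac Vn}>2\epsilon.
$$
Fix $\lambda$ with $\sum_v|Z_v|>2\epsilon$. Let $f$ and $f'$ correspond to the indicator of $\{v:Z_v>0\}$ and of its complement. Then $(\mu-\gamma)(f-f')=\sum_v|Z_v|>2\epsilon$, a contradiction.

\emph{Step 3: letting $\delta$ tend to zero.} Put $N=nd/2$ and let $P<N/2$. Let $\nu$ be absolutely continuous on $\bR^m$. Suppose that, for every $\delta$, some $\phi\in\cN(P)$ satisfies $d_{\mathcal T_\delta}(\mu,\phi_\#\nu)\le\epsilon$. The function $t^{1/D}$ is $1$-Lipschitz on $[1,\infty)$. So Step 2 gives $N$ pairs $(j,a)$ for which $|\phi_a(z)-x_{j,a}|\le\delta$ with probability at least $1/(2n)$. For each pair, there is an activation pattern whose frozen output $w\cdot z+b$ satisfies
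\begin{equation}\label{flat}
\nu\{z:|w\cdot z+b-x_{j,a}|\le\delta\}\ge2^{-P}/(2n).
\end{equation}
Along a sequence $\delta\to0$, we may assume that the graph, the pairs and the patterns are fixed.

For each pair, the vector $(w,b-x_{j,a})$ tends to zero. If not, normalize it along a subsequence on which its length is bounded below, and pass to a limit. By (\ref{flat}) and the reverse Fatou lemma, this gives a nonzero affine function that vanishes on a set of positive $\nu$-measure, which is impossible. Hence $b\to x_{j,a}$ for all $N$ pairs. But each $b$ is a sum, over paths, of a bias times a product of distinct weights. It is therefore a fixed integer polynomial in the parameters, of degree at most one in each. This contradicts Lemma \ref{algebraic}.

Thus, for some $\delta$, no generator of size less than $nd/4$ is within $\epsilon$ of $\mu$ against $\cF_2(p,M_\delta)$. Dilating $\mu$ gives the same conclusion for every finite $M$, and hence also for $M=\infty$.
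\end{proof}

\subsection{Proof of Theorem \ref{mmd}}

Let $n=\lceil C_1P/d\rceil$ for a large universal constant $C_1$, and put $\eta=1/(4\sqrt n)$. Choose $R>0$ such that $|\Phi(x)|\le1/(8n)$ for $|x|\ge R$, and let $\Omega'=R\{0,\dots,Q-1\}^d$. For large $Q$, the estimate (\ref{overlap}) gives $N\ge Q^{dn/8}$ subsets of $\Omega'$ of cardinality $n$, any two of which have at most $n/2$ common points. For two such subsets $X$ and $Y$, the measure $\xi=\mu_X-\mu_Y$ has between $n$ and $2n$ atoms, each of mass $\pm1/n$. Hence
$$
\MMD(\mu_X,\mu_Y)^2=\iint\Phi(x-y)\,d\xi(x)\,d\xi(y)\ge\frac1n\left(1-\frac{2n}{8n}\right)\ge9\eta^2.
$$
This distance is attained by $f=\MMD(\mu_X,\mu_Y)^{-1}\int\Phi(\cdot-x)\,d\xi(x)$, which has norm one in the Hilbert space. Consequently,
$$
|f|\le1,\qquad|f(x)-f(y)|^2\le2-2\Phi(x-y),\qquad|f(y)|\le\frac2{3\eta}\max_{x\in\Omega'}|\Phi(y-x)|.
$$
It follows that there are $J\le AQ$ thresholds, with $A$ independent of $Q$, such that all these functions $f$ oscillate by at most $\eta/2$ on every cell.

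Suppose that each of the $N$ distributions is within $\eta$ of a generated one. Then any two of the generators lie in different cells with probability at least $\eta/4$. Lemma \ref{count} gives
$$
\frac{dn}8\log Q\le CP\big(P+\log(4AQ/\eta)\big).
$$
For $C_1>8C$, this fails when $Q$ is large. Since $\eta\ge c\sqrt{d/P}$, the theorem follows. \qed

\section{Conclusion}

We have determined how the size of a ReLU generator must grow with the size $p$ of the discriminator when the target is arbitrary. The order is $p^{3/2}$ for ReLU discriminators under any finite Lipschitz bound, and $p^2$ when squared units are allowed. The difference has an algebraic cause. Piecewise linear discriminators can only force the generator to solve linear equations, and one stored number serves many such equations. Quadratic discriminators can force it to produce roots, for which no such saving is possible.

Some questions remain open. In Theorem \ref{main}, the size of the generator is independent of $M$, but its weights are not. For a single generator that fools the whole class $\cF(p,\infty)$, we only know that the order lies between $p^{3/2}$ and $p^2$. The two bounds in that theorem also differ in their dependence on $d$ and $\epsilon$. Finally, our constructions use very deep networks with weights of high precision, and we do not address whether training can find them.

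\appendix

\section{Remaining proofs}

We use the following bound \cite{warren,pr}: a family of $s\ge1$ real polynomials of degree at most $D\ge1$ in $P$ variables has at most $(CsD)^P$ sign vectors in $\{-1,0,1\}^s$. Note also that there are at most $(2P)^{CP}$ graphs of networks of size at most $P$ with at most $P$ inputs, including the choice of activations.

\subsection{Proof of Proposition \ref{js}}

The upper bound follows from $\ln t\le t-1$. Each of the three classes is closed under $f\mapsto1/2+tf$ for $|t|\le1/4$, by changing the parameters of the output node. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $J_\cF\ge2t(\mu(f)-\gamma(f))-8t^2$. Take $t=(\mu(f)-\gamma(f))/8$ and then the supremum over $f$. \qed

\subsection{Proof of Lemma \ref{sampling}}

We follow \cite{gj}. Fix $r$ inputs, each with a threshold, and a graph. For each input and each of the at most $2^p$ choices of active nodes, the pre-activations and the output minus the threshold are polynomials of degree at most $2^{p+2}$ in the parameters. The signs of these at most $rp2^p$ polynomials determine, node by node, which outputs exceed their thresholds. If all $2^r$ outcomes occur, then $2^r\le(2p)^{Cp}(Crp4^p)^p$, and so $r\le Cp^2$. Thus $\cF_2(p,\infty)$ has pseudo-dimension $\cO(p^2)$.

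For a pointwise separable class $\cF$ of $[0,1]$-valued functions of pseudo-dimension at most $V$, where $V\ge1$, an i.i.d.\ sample satisfies $\bE\,d_\cF(\mu,\mu_X)\le C\sqrt{V/n}$ \cite[Theorems 2.6.7 and 2.14.1]{vw}. Our class is pointwise separable because networks depend continuously on their parameters. \qed

\subsection{Proof of Lemma \ref{table}}

Let $k=\lceil\sqrt V\rceil$, and put $s_v=0$ for $v\ge V$. By Lemma \ref{extract}, there are $r_0,\dots,r_{k-1}\in[0,1]$ with $|\tau(4^jr_i)-s_{ik+j}|\le1/4$ for $0\le i,j<k$. Given $t$, compute successively
\begin{align*}
H_l&=\kappa(4(t-lk)),\quad 0\le l\le k, & r&=\sum_{l=0}^{k-1}(H_l-H_{l+1})r_l,\qquad t'=t-k\sum_{l=1}^kH_l,\\
H_l'&=\kappa(4(t'-l)),\quad 0\le l\le k, & y&=\sum_{l=0}^{k-1}\sigma\big(\tau(4^lr)+H_l'-H_{l+1}'-1\big).
\end{align*}
If $t\in[v+1/4,v+3/4]$ with $v=ik+j$, then $r=r_i$, $t'=t-ik$ and $y=\tau(4^jr_i)$. So $\tilde s=\kappa(2y-1/2)$ equals $s_v$ there, and it always lies in $[0,1]$. On $[0,V]$, the function $m(t)=\sigma(2\tau(2t)-1)$ equals $\sum_v\psi(t-v-1/2)$ and costs $\cO(\log(2V))$. Hence $T_s=\sigma(m+\tilde s-1)$ on $[0,V]$, with size $\cO(k)$.

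For the functions in $\cH(V,Q)$, let $b=\lceil\log(2Qd+2)\rceil$. We compute $u=2^{-b}(\lambda\cdot\kappa(x)+\beta)\in[0,1]$ and then $t=V\tau(2^bu)$, with size $\cO(d+b)$. The numbers $t-lk$ and $t'-l$ above can be obtained by repeatedly subtracting nodes that hold the constants $k$ and $1$. Then all parameters are $\cO(1)$, except for $\cO(1)$ parameters that are $\cO(V)$. By repeated doubling, a parameter $w$ can be replaced by a subnetwork of size $\cO(\log(2+|w|))$ with parameters in $[-1,1]$. The total size remains $\cO(d+\sqrt V+\log Q)$. \qed

\subsection{Proof of Lemma \ref{count}}

We may assume that $N\ge2$. Let $r=\lceil2\eta^{-1}\ln N\rceil$. Since $\binom N2(1-\eta)^r<1$, there are points $z_1,\dots,z_r$ such that any two of the generators lie in different cells at one of them.

Fix a graph. For each $z_i$ and each activation pattern, consider the pre-activations of the frozen network and the differences between its outputs and the thresholds. These are at most $rJP2^P$ polynomials of degree at most $P$ in the parameters. Their signs determine the true activation patterns, node by node, and hence the cells of $\phi(z_1),\dots,\phi(z_r)$. Therefore $N\le(2P)^{CP}(CrJP^22^P)^P$, which gives
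$$
\log N\le CP\big(P+\log(J/\eta)\big)+P\log\log N.
$$
The lemma follows from $P\log x\le x/2+P\log(2P)$ with $x=\log N$. \qed

\begin{thebibliography}{99}
\small

\bibitem{ams} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.}, 58, 1999.

\bibitem{wgan} M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.

\bibitem{arora} S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}, 2017. arXiv:1703.00573.

\bibitem{bailey} B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.

\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

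\bibitem{berger} B. Berger. The fourth moment method. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem{bloom} B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Comm. ACM}, 13, 1970.

\bibitem{chen} S. Chen, J. Li, Y. Li and R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206, 2022.

\bibitem{gj} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{goodfellow} I. Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.

\bibitem{huang} J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang and Y. Yang. An error analysis of generative adversarial networks for learning distributions. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{jmw} Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. \emph{STOC}, 2020. arXiv:1910.14008.

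\bibitem{ks} P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. \emph{J. Comput. System Sci.}, 54, 1997.

\bibitem{mv} M. Mahajan and V. Vinay. Determinant: combinatorics, algorithms, and complexity. \emph{Chicago J. Theoret. Comput. Sci.}, 1997.

\bibitem{montgomery} P. L. Montgomery. Speeding the Pollard and elliptic curve methods of factorization. \emph{Math. Comp.}, 48, 1987.

\bibitem{perek} D. Perekrestenko, L. Eberhard and H. B\"olcskei. High-dimensional distribution generation through deep neural networks. arXiv:2107.12466, 2021.

\bibitem{pr} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{Mathematika}, 40, 1993.

\bibitem{riegler} E. Riegler, A. B\"uhler, Y. Pan and H. B\"olcskei. Generating rectifiable measures through neural networks. arXiv:2412.05109, 2024.

\bibitem{ss} V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. \emph{Comput. Complexity}, 6, 1996/97.

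\bibitem{strassen} V. Strassen. Polynomials with rational coefficients which are hard to compute. \emph{SIAM J. Comput.}, 3, 1974.

\bibitem{ttv} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{vardi} G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.

\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem{yy} X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

\bibitem{ylw} Y. Yang, Z. Li and Y. Wang. On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks}, 145, 2022. arXiv:2101.12353.

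\bibitem{yarotsky} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.

\end{thebibliography}

\end{document}
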